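# The Price of Scale Independence in Robust Multivariate Polynomial Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how many uniform samples are needed to recover a polynomial $p$, of degree at most $d$ in each of $n$ variables, to supremum error $(2+\varepsilon)\sigma$. Here $\sigma$ bounds the inlier noise, each label is an outlier with probability at most $\rho$, and the output must obey the same degree bound as $p$. A recent algorithm that does not use $\sigma$ succeeds with probability $1-\delta$ from $O_{n,\rho}((d/\varepsilon)^{2n}\log(d/\delta))$ samples. For fixed $n$ and $0<\rho<1/2$, and for $\varepsilon\le1/2$, $d\ge1/\varepsilon$ and $\delta\le\varepsilon^2$, we prove that the optimal number is $\Theta(d^{2n}\varepsilon^{-\kappa}\log(1/\delta))$. The exponent is $\kappa=\max\{0,n-3/2\}$ when $\sigma$ is known and $\kappa=\max\{n/2,n-3/2\}$ when it is not. In this range, scale independence costs a factor of order $\varepsilon^{-1/2}$ in dimensions one and two, and only a constant factor in higher dimensions. In one variable with $\delta\le d^{-2}$, error $2\sigma$ takes $\Theta(d^2\log(1/\delta))$ samples given $\sigma$ and $\Theta(d^{5/2}\log(1/\delta))$ without it. The lower bounds hold for randomized estimators of unlimited running time. The upper bounds are statistical, with no claim of efficiency.

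## 1 Introduction and main result

Does it help to know the noise level in robust polynomial regression? At fixed accuracy, the recent paper [1] attains the optimal degree exponents without it. That paper leaves open the optimal dependence on the accuracy. We find this dependence for uniform samples and show that it can change when the noise level is withheld.

Let $\mathcal P_{d,n}$ be the real polynomials of degree at most $d$ in each of $n$ variables, and let $\|\cdot\|_\infty$ be the supremum norm on $[-1,1]^n$. We use the model of [1, 3, 9]. The locations $X_1,\dots,X_M$ are i.i.d. uniform on the cube. The outlier indicators $O_i$ are independent of one another and of the locations, with $\mathbb P(O_i=1)\le\rho<1/2$. An adversary sees the locations, the indicators and $p\in\mathcal P_{d,n}$, and chooses labels subject to
$$|Y_i-p(X_i)|\le\sigma\qquad\text{whenever }O_i=0.$$

An *estimator* is a possibly randomized map from the data to $\widehat p\in\mathcal P_{d,n}$. It may depend on $n,d,\rho,\varepsilon,\delta$. We require
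$$\mathbb P\big(\|\widehat p-p\|_\infty>(2+\varepsilon)\sigma\big)\le\delta \tag{1.1}$$
for every $p$, every $\sigma\ge0$, and all admissible outlier probabilities and adversaries. Let $M_1$ be the least sample size that permits (1.1) when the estimator is given $\sigma$. Let $M_2$ be the least when it is not; such an estimator is *scale-independent*.

For $\delta\le\varepsilon\le1/2$, Theorem 1.1 of [1] gives $M_2=O_{n,\rho}((d/\varepsilon)^{2n}\log(d/\delta))$. For $n=1$, Kane, Karmalkar and Price [9] give $O_\rho((d/\varepsilon)^2\log(1/\delta))$. The uniform-design lower bounds in [3, 9] are $\Omega_n(d^{2n})$ and do not grow as $\varepsilon\to0$. Put
$$\kappa_1=\max\{0,\;n-\tfrac32\},\qquad \kappa_2=\max\{\tfrac n2,\;n-\tfrac32\}.$$

Table 1: The exponent of $1/\varepsilon$ in the uniform sample size. The last two rows are sharp in the range of (1.2).

| Result | Uses $\sigma$ | $n=1$ | $n=2$ | $n\ge3$ |
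|---|---|---|---|---|
| Upper bounds of [1, 9] | no | $2$ | $4$ | $2n$ |
| This paper | no | $1/2$ | $1$ | $n-3/2$ |
| This paper | yes | $0$ | $1/2$ | $n-3/2$ |

**Theorem 1.1 (Main theorem).** *Let $n,d\ge1$, $0\le\rho<1/2$, $0<\varepsilon,\delta\le1/2$ and $s\in\{1,2\}$.*

1. *We have $M_s=O_{n,\rho}\big(d^{2n}\varepsilon^{-\kappa_s}\log(1/(\varepsilon\delta))\big)$. With this many samples, the factor $2+\varepsilon$ in (1.1) can be replaced by $\max\{2,\,2+\varepsilon-c_nd^{-n}\}$, where $c_n>0$ depends only on $n$.*
2. *If $d\ge1/\varepsilon$ and $\delta\le\varepsilon$, then $M_s=\Omega_n(d^{2n}\varepsilon^{-\kappa_s})$, even for $\rho=0$. If also $\rho>0$, then $M_s=\Omega_{n,\rho}\big(d^{2n}\varepsilon^{-\kappa_s}\log(2\varepsilon/\delta)\big)$.*

*In particular, for $\rho>0$, $d\ge1/\varepsilon$ and $\delta\le\varepsilon^2$,*
$$M_s=\Theta_{n,\rho}\big(d^{2n}\varepsilon^{-\kappa_s}\log(1/\delta)\big).\tag{1.2}$$

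At the endpoint $\varepsilon=0$, the separation appears in the degree exponent.

**Corollary 1.2 (Factor two in one variable).** *Let $n=1$, $d\ge2$, $0<\rho<1/2$, $0<\delta\le d^{-2}$ and $\varepsilon=0$. Then*
$$M_1=\Theta_\rho\big(d^2\log(1/\delta)\big),\qquad M_2=\Theta_\rho\big(d^{5/2}\log(1/\delta)\big).$$

**Proof overview.** Divide the cube into $d^n$ blocks of equal angular size. On a block $B$, two polynomials that fit the data can differ by $2(1+\eta_B)\sigma$, where $\eta_B$ is quadratic in the local sample spacing. We show that a Chebyshev center does not need every $\eta_B$ to be $O(\varepsilon)$. Summing over the blocks where this fails, it suffices that $\sum\eta_B$ be a small constant if $\sigma$ is known, and that $\sum\eta_B^2$ be a small multiple of $\varepsilon$ if it is not.

The lower bounds violate these two conditions. We build about $1/\varepsilon$ polynomials that fit one label function and have peaks of height nearly $2\sigma$. A linear relation prevents any output polynomial from moving toward all the peaks at once. A small region without inliers lets a peak grow taller. Raising a constant fraction of the peaks by order $\varepsilon$ along an edge of the cube gives the exponent $n-3/2$. When $\sigma$ is unknown, the candidates may have different noise levels. It then suffices to raise one peak, at a vertex, by order $\sqrt\varepsilon$. This gives $n/2$.

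## 2 Partition and estimators

Both estimators use a partition that becomes coarser near the vertices of the cube. We write $\lesssim$, $\gtrsim$ and $\asymp$ for comparisons up to absolute constants, with subscripts for other dependencies.

Use the angular coordinates $x_l=\cos\theta_l$. Divide $[0,\pi]^n$ into *blocks* of side $\pi/d$, indexed by $\boldsymbol k\in\{1,\dots,d\}^n$. For such a block $B$, set
$$\bar k_l=\min\{k_l,\,d+1-k_l\},\qquad \Pi_B=\prod_l\bar k_l,\qquad j_B=\#\{l:\bar k_l\ge2\}.$$
Fix $s\in\{1,2\}$ and a large constant $C_n\ge1$. Define
$$\lambda=C_n\varepsilon^{-\kappa_s},\qquad \varepsilon'=\frac{\varepsilon}{144n^2},\qquad u_B=(\lambda\Pi_B)^{-1/(n-j_B/2)},\qquad r_B^2=\max\{u_B,\varepsilon'\}.\tag{2.1}$$
Since $u_B\le\lambda^{-1/n}$, we may assume $r_B\le1/(4n)$. Cut $B$ into equal cubes, called *cells*, of side between $r_B/(2d)$ and $r_B/d$.

Let $\widehat r_B$ be the largest $r_{B'}$ over the blocks $B'$ that touch $B$, including $B$ itself. Put
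$$\eta_B=4n^2\widehat r_B^{\,2}\le\tfrac14,\qquad \Sigma_s=\sum_{B:\,\eta_B>\varepsilon/36}\eta_B^s,\qquad \Gamma=2(4n)^n.$$

**Lemma 2.1 (Total defect).** *If $C_n$ is large enough, then $\Sigma_s\le\varepsilon^{s-1}/(648\Gamma)$.*

*Proof.* A block touches at most $3^n$ blocks, so $\Sigma_s\lesssim_n\sum_{u_B>\varepsilon'}u_B^s$. We split this sum according to $j=j_B$. The blocks with $j=0$ contribute $O_n(\lambda^{-s/n})$.

Suppose $j=1$ and $s<n-1/2$. Then $u_B>\varepsilon'$ means $\Pi_B<X:=(\varepsilon')^{-(n-1/2)}/\lambda$. The contribution is
$$\lesssim_n\sum_{1\le k<X}(\lambda k)^{-s/(n-1/2)}\lesssim_n\varepsilon^sX.$$

In the remaining cases, $t=\max\{s,n-1/2\}$ exceeds $n-j/2$. Using $u_B^s\le(\varepsilon')^{s-t}u_B^t$ and summing a convergent product series bounds the contribution by $O_n(\varepsilon^{s-t}\lambda^{-t/(n-j/2)})$. Altogether,
$$\Sigma_s\lesssim_n\lambda^{-s/n}+\varepsilon^{s-n+1/2}\lambda^{-1}\le2C_n^{-1/n}\varepsilon^{s-1}.\qquad\square$$

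Call the sample *good* if every cell has a strict majority of inliers. If a cell is empty, both estimators return $0$. Otherwise, for $f\in\mathcal P_{d,n}$, let $e(f)$ be the least $t\ge0$ such that a strict majority of the samples in every cell satisfy $|f(X_i)-Y_i|\le t$. The function $e$ is continuous, and $e(p)\le\sigma$ on a good sample. Lemma 3.1 shows that its sublevel sets are compact.

Let $e_0=\min e$. If $e_0=0$, return a minimizer of $e$. Otherwise set
$$\begin{aligned}
s=1:&\qquad \mathcal K=\{f:e(f)\le\sigma\},&&\tau(f)=\sigma,\\
s=2:&\qquad \mathcal K=\{f:e(f)\le9e_0\},&&\tau(f)=e(f).
\end{aligned}$$
Return $0$ if $\mathcal K$ is empty, and otherwise return
$$\widehat p\in\arg\min_{q\in\mathcal P_{d,n}}\ \max_{f\in\mathcal K}\frac{\|f-q\|_\infty}{\tau(f)}.\tag{2.2}$$
The objective is convex and coercive, so the minimum is attained. The minimizers form a semialgebraic family in the data and can be selected measurably. For $s=2$, no step uses $\sigma$.

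## 3 Local norming and the radius bound

This section bounds the error of (2.2) on a good sample. We identify $q\in\mathcal P_{d,n}$ with its even periodic lift $q(\cos\theta_1,\dots,\cos\theta_n)$. Taylor's theorem and Bernstein's inequality give
$$|q(\boldsymbol\theta+\boldsymbol h)-q(\boldsymbol\theta)-\nabla q(\boldsymbol\theta)\cdot\boldsymbol h|\le\tfrac12(nd|\boldsymbol h|_\infty)^2\|q\|_\infty.\tag{3.1}$$

**Lemma 3.1 (Local second-order norming).** *If no cell is empty, then all $f,g\in\mathcal P_{d,n}$ satisfy $|f-g|\le(1+\eta_B)(e(f)+e(g))$ on each block $B$.*

*Proof.* Put $q=f-g$ and $t=e(f)+e(g)$. Two strict majorities intersect, so every cell contains a point where $|q|\le t$. Extend the partition to $\mathbb R^n$ by reflection.

For $\boldsymbol\theta\in B$, let $\boldsymbol\varsigma\in\{\pm1\}^n$ be a vector of signs of $\nabla q(\boldsymbol\theta)$. Every point $\boldsymbol\theta+\boldsymbol h$ of the cell containing $\boldsymbol\theta+\boldsymbol\varsigma\widehat r_B/d$ has $\nabla q(\boldsymbol\theta)\cdot\boldsymbol h\ge0$ and $|\boldsymbol h|_\infty\le2\widehat r_B/d$. Hence (3.1) gives $q(\boldsymbol\theta)\le t+\frac12\eta_B\|q\|_\infty$. The same bound holds for $-q$. Taking the supremum gives $\|q\|_\infty\le2t$, and substituting this back proves the claim. $\square$

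**Proposition 3.2 (Radius bound).** *On a good sample, $\|\widehat p-p\|_\infty\le R_*\sigma$, where*
$$R_*=\max\{2,\;2+\varepsilon-(4\Gamma d^n)^{-1}\}.$$

*Proof.* If $e_0=0$, Lemma 3.1 gives the result. Otherwise let $R$ be the optimal value in (2.2). Taking $q\in\mathcal K$ with least $\tau$ shows that $R\le3$. We prove $R\le R_*$, and may assume $R>2$. Translate and rescale so that $\widehat p=0$ and $\min_{\mathcal K}\tau=1$.

*A certificate of optimality.* There are finitely many $f_i\in\mathcal K$, points $x_i$, signs $\varsigma_i$ and positive weights $w_i$ of sum one such that, with $\tau_i=\tau(f_i)$,
$$\varsigma_if_i(x_i)=\|f_i\|_\infty=R\tau_i,\qquad \sum_iw_i\varsigma_iq(x_i)=0\quad(q\in\mathcal P_{d,n}).\tag{3.2}$$
Indeed, consider the signed evaluation functionals at which the maximum in (2.2) is attained. They form a compact set. If its convex hull missed zero, a separating hyperplane would give a descent direction.

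Put $\Delta_{ij}=\varsigma_i(f_i-f_j)(x_i)$ and $\bar\tau=\sum_iw_i\tau_i$. Let $\eta_i$ be the value of $\eta_B$ on a block containing $x_i$. By (3.2) and Lemma 3.1, for every $j$,
$$\sum_iw_i\Delta_{ij}=R\bar\tau,\qquad \Delta_{ij}\le(1+\eta_i)(\tau_i+\tau_j).\tag{3.3}$$

Cut each block into $(4n)^n$ equal cubes, and group the indices by sign and by the cube containing $x_i$. There are at most $\Gamma$ classes per block. Let $W_c$ be the weight of class $c$.

If $i$ and $j$ are in one class, the angular distance from $x_i$ to $x_j$ is at most $1/(nd)$. The gradient of the lift of $f_j$ vanishes at $x_j$, so (3.1) gives $\varsigma_if_j(x_i)\ge R\tau_j/2$. Thus
$$\Delta_{ij}\le R(\tau_i-\tau_j/2)\qquad\text{within a class.}\tag{3.4}$$

*Known scale.* Here every $\tau_i$ equals one, and (3.4) is at most $3/2$. Choose $j$ in a class of maximal weight $W_*\ge(\Gamma d^n)^{-1}$. By (3.3) and Lemma 2.1,
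$$R\le2+2\sum_iw_i\eta_i-\frac{W_*}2\le2+\frac{\varepsilon}{18}+W_*\Big(2\Gamma\Sigma_1-\frac12\Big)\le2+\varepsilon-\frac{W_*}4\le R_*.$$

*Unknown scale.* Here $1\le\tau_i\le9$. Within a class, (3.4) gives
$$\tfrac12(\Delta_{ij}+\Delta_{ji})\le\tfrac34(\tau_i+\tau_j)\le\tau_i+\tau_j-\tfrac12.$$
Average (3.3) over $j$ with weights $w_j$. Since $R>2$ and $\bar\tau\ge1$,
$$R-2\le18\sum_iw_i\eta_i-\frac12\sum_cW_c^2\le\frac\varepsilon2+324\,\Gamma\Sigma_2-\frac14\sum_cW_c^2.$$
The last step applies $18W\eta-W^2/4\le324\eta^2$ to each class with $\eta>\varepsilon/36$. Lemma 2.1 and $\sum_cW_c^2\ge(\Gamma d^n)^{-1}$ now give $R\le R_*$.

Undo the normalization. If $p\in\mathcal K$, then $\tau(p)\le\sigma$ finishes the proof. Otherwise $s=2$ and $e(p)>9e_0$. Passing through a minimizer of $e$ gives
$$\|\widehat p-p\|_\infty\le3e_0+\tfrac54(e_0+e(p))\le2\sigma.\qquad\square$$

## 4 Peak polynomials over a slowly varying carrier

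We now construct the building blocks of the lower bounds. Each has one peak of height two on $[0,\pi]$ and stays within distance one of a common oscillating function. The construction must allow very unequal node weights, because the scale-independent bound places a heavy node at a vertex.

A *$\gamma$-carrier of order $N\ge4$* is a sine polynomial
$$\omega(\theta)=\sum_{l=0}^{N-1}\omega_l\sin((N-l)\theta)=A(\theta)\sin\varphi(\theta),\qquad \omega_0=1,\quad|\omega_l|\le1.$$
We require that $A$ be positive and even, that $\varphi(\theta)-N\theta$ be odd, and that both be $C^1$ and $2\pi$-periodic. We also require, for all real $\theta,\theta'$,
$$|\varphi'(\theta)-N|\le\gamma N,\qquad A(\theta)\le A(\theta')\,(1+\gamma N|\theta-\theta'|)^{2/3}.\tag{4.1}$$

For $\gamma<1$, define the nodes and weights
$$\alpha_j=\varphi^{-1}(\pi j),\qquad w_j=\frac1{A(\alpha_j)\varphi'(\alpha_j)}=\frac{(-1)^j}{\omega'(\alpha_j)}.$$
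Indices are taken modulo $2N$, and $|j|$ denotes the distance from $j$ to $2N\mathbb Z$. Distances between angles are taken modulo $2\pi$. Every trigonometric polynomial $Q$ of degree less than $N$ satisfies
$$\sum_j(-1)^jw_jQ(\alpha_j)=0.\tag{4.2}$$
To see this, put $z=e^{\mathrm i\theta}$ and sum the residues of $(z^{N-1}Q)/(z^N\omega)$. The numerator has degree at most $2N-2$, and the denominator has degree $2N$ with simple roots $e^{\mathrm i\alpha_j}$.

**Proposition 4.1 (Peak polynomials).** *There are absolute constants $\gamma,\eta_0\in(0,1)$ and $C_0$ with the following property. For every $\gamma$-carrier and every index $k$, there is a cosine polynomial $f_k$ of degree at most $N$ such that:*

1. *$f_k(\alpha_k)=(-1)^k$.*
2. *For all $\theta$ and all $0\le\eta\le\eta_0$,*
$$|2(1+\eta)f_k(\theta)-\cos\varphi(\theta)|\le\max\Big\{1,\ 1+2\eta-\tfrac1{10}N^2\operatorname{dist}(\theta,\pm\alpha_k)^2\Big\}.\tag{4.3}$$
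3. *The truncation $\widetilde f_k$ of $f_k$ to degree $N-4$ satisfies $\|f_k-\widetilde f_k\|_\infty\le C_0w_k$.*

We will interpolate a profile whose discrete Hilbert transform is small. Let $S$ be a large number, to be fixed last. Implied constants in this section do not depend on $S$. Put $\gamma=S^{-2}$ and
$$g(u)=\frac{a}{(1+u)(1+u/S)^{4/3}},\qquad \chi(D)=\int_D^\infty g(u)\,du,$$
where $a\asymp1/\log S$ is chosen so that $\chi(0)=1$. The function $\chi$ is convex and decreasing. Write $\chi_j=\chi(|j|)$.

Let $K(u)=\frac1{2N}\cot\frac{\pi u}{2N}$, so that $\sum_jK(x-j)=\cot\pi x$. For a sequence $\psi$ and a real $x$ with nearest integer $i$, define
$$H\psi(x)=\sum_{j\ne i}(\psi_j-\psi_i)K(x-j).$$

**Lemma 4.2 (The profile).** *If $|x-i|\le1/2$ and $D=|i|$, then $|H\chi(x)|\lesssim a/(1+D/S)$.*

*Proof.* Use $K(x-j)=K(i-j)+O(|i-j|^{-2})$ and pair the indices $i\pm r$. Since $K$ is odd and $K(N)=0$,
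$$|H\chi(x)|\lesssim\sum_{r=1}^{N-1}\frac{|\chi_{i+r}-\chi_{i-r}|}{r}+\sum_{j\ne i}\frac{|\chi_j-\chi_i|}{|j-i|^2}.$$

The first sum vanishes if $D=0$. Otherwise the terms with $r\le D/2$ contribute at most $Dg(D/2)$. Those with $r\ge2D$ contribute at most $\sum_{r\ge2D}2Dg(r/2)/r$. Both bounds are $O(a(1+D/S)^{-4/3})$. In the remaining terms $|i\pm r|\le3D$, so they contribute
$$\lesssim\frac1D\sum_{u=0}^{3D}\big(\chi(u)-\chi(3D)\big)\le\frac1D\int_0^{3D}(1+u)g(u)\,du\lesssim\frac{a\min\{D,S\}}D.$$

The second sum is $O(a)$, because $|\chi_j-\chi_i|\le a\log(1+|j-i|)$. This suffices for $D\le S$. For $D>S$, splitting at $|j-i|=D/2$ bounds it by $O(Dg(D/2)+1/D)=O(aS/D)$. $\square$

*Proof of Proposition 4.1.* We interpolate a symmetrized profile, correct its slope at the peak, and then check (4.3) away from and near the peak. By evenness we may take $0\le k\le N$.

*Step 1: the node values.* Put
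$$D_j=\min\{|j-k|,|j+k|\},\qquad Z_j=1+D_j/S,\qquad \psi_j=\frac{\chi_{j-k}+\chi_{j+k}}{1+\chi_{2k}}.$$
The sequence $\psi$ is even, $\psi_{\pm k}=1$, and
$$\begin{gathered}
1-\psi_j\gtrsim a\quad(D_j\ge1),\qquad |H\psi(x)|\lesssim a/Z_i,\\
\psi_j\gtrsim aZ_j^{-4/3}\quad(\text{all }j),\qquad \psi_j\lesssim aZ_j^{-4/3}\quad(D_j\ge S).
\end{gathered}\tag{4.4}$$
The bound on $H\psi$ follows from Lemma 4.2. The second line follows by integrating $g$ over $[D_j,2D_j+1]$ and over $[D_j,\infty)$.

For the first bound, lower $\chi(0)$ by $\beta=\chi(0)-2\chi(1)+\chi(2)\gtrsim a$. The resulting sequence on the nonnegative integers is still convex and decreasing. Since $|j-k|+|j+k|\ge|2k|$, it follows that $\chi_{j-k}+\chi_{j+k}\le1-\beta+\chi_{2k}$ when $D_j\ge1$.

Set $t(\theta)=A(\theta)/A(\alpha_k)$, $t_j=t(\alpha_j)$ and $v_j=t_j\psi_j$. By (4.1) and evenness,
$$t_j\le(1+O(\gamma D_j))^{2/3}\le Z_j^{2/3}.$$
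Thus $t_j\le1+O(1/S)$ for $D_j\le S$, while $v_j\lesssim a$ for $D_j>S$. For large $S$ we obtain
$$1-v_j\gtrsim a\qquad(D_j\ge1).\tag{4.5}$$

*Step 2: interpolation.* Define
$$f(\theta)=\frac{\omega(\theta)}2\sum_jw_jv_j\cot\frac{\theta-\alpha_j}2=t(\theta)\sin\varphi(\theta)\sum_j\psi_jK_j(\theta),\tag{4.6}$$
where $K_j(\theta)=\cot((\theta-\alpha_j)/2)/(2\varphi'(\alpha_j))$. This is an even trigonometric polynomial of degree at most $N$, and $f(\alpha_j)=(-1)^jv_j$.

Let $x=\varphi(\theta)/\pi$ have nearest integer $i$, and choose representatives $j$ with $|x-j|\le N$. Then $\theta-\alpha_j=(1+O(\gamma))\pi(x-j)/N$, and so
$$K_j(\theta)=K(x-j)+O(\gamma/|x-j|).$$
The errors with $j\ne i$, weighted by $\psi_j$, total
$$\lesssim\gamma S^{4/3}\sum_{j\ne i}\frac{(1+D_j)^{-4/3}}{|i-j|}\lesssim\frac{S^{-2/3}}{1+D_i}\lesssim\frac a{Z_i}.$$
The middle inequality follows by splitting at $|i-j|=D_i/2$. The error with $j=i$ is $O(\gamma\psi_i)$ after multiplication by $\sin\varphi$.

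Finally, $\sum_j\psi_jK(x-j)=\psi_i\cot\varphi+H\psi(x)$ and $t(\theta)=(1+O(\gamma))t_i$. Therefore
$$f(\theta)=v_i\cos\varphi(\theta)+b(\theta)\sin\varphi(\theta)+O(\gamma v_i),\qquad |b(\theta)|\lesssim at_i/Z_i\le a.\tag{4.7}$$
In particular $\|f\|_\infty\lesssim1$.

*Step 3: zero slope at the peak.* Put $G(h)=(-1)^kf(\alpha_k+h/N)-\cos h$. Then $G(0)=0$, and Bernstein's inequality gives $|G''|,|G'''|\lesssim1$. The range of $h$ for which $i=k$ contains $[-1,1]$ and lies in $[-2,2]$. On this range, (4.7) gives $|G(h)|\lesssim a|h|+\gamma$. Taylor's theorem at $h=\sqrt\gamma$ yields $|G'(0)|\lesssim a$.

If $k=0$ or $k=N$, then $G'(0)=0$ by evenness. Otherwise take $j=k-1$ or $j=k+1$. Lowering $\psi$ on the set $\{j,-j\}$ decreases $G'(0)$ at the rate
$$\frac{\varphi'(\alpha_k)}N\sum_{l\in\{j,-j\}}K_l(\alpha_k).$$
Up to a positive factor of order one, this rate equals
$$\frac1N\cdot\frac{\sin\alpha_k}{\sin\frac{\alpha_k-\alpha_j}2\,\sin\frac{\alpha_k+\alpha_j}2}.$$
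It has absolute value $\gtrsim1$, and its sign differs for the two choices of $j$. We can therefore make $G'(0)=0$ by lowering $\psi$ by $O(a)$ on one of these two sets.

The affected entries were $1-O(a)$ and have $D_j=1$. The change alters $H\psi(x)$ by $O(a/(1+D_i))$; when $i$ is an affected index, use $\sum_{l\ne i}K(x-l)=\cot\pi x-K(x-i)=O(1)$. So (4.4), (4.5) and (4.7) persist with adjusted absolute constants. Let $f_k$ be the corrected interpolant, and update $\psi$, $v$, $b$ and $G$ accordingly. Part 1 holds.

*Step 4: away from the peak.* Suppose $D_i\ge1$. Let $\eta_0$ be a small absolute multiple of $a$, and put $V=(1+\eta)v_i$ and $b_1=(1+\eta)b$. By (4.4) and (4.5), $1-V\gtrsim a$ and $V\gtrsim at_iZ_i^{-4/3}$. Using $t_i\le Z_i^{2/3}$, we get
$$V(1-V)\gtrsim at_iZ_i^{-4/3},\qquad b_1^2\lesssim a^2t_iZ_i^{-4/3}\lesssim aV(1-V).$$
By (4.7) and the Cauchy–Schwarz inequality,
$$\begin{aligned}
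|2(1+\eta)f_k-\cos\varphi|&\le\sqrt{(2V-1)^2+4b_1^2}+O(\gamma V)\\
&\le1-\big(2-O(a)-O(\gamma/a)\big)V(1-V).
\end{aligned}$$
This is at most one for large $S$.

*Step 5: near the peak.* By evenness it remains to treat $i=k$. Here $G(0)=G'(0)=0$, $|G|\lesssim a$ and $|G'''|\lesssim1$. Taylor's theorem at $h=a^{1/3}$ gives $|G''(0)|\lesssim a^{1/3}$. Considering $|h|\le a^{1/3}$ and $|h|>a^{1/3}$ separately, we get $|G(h)|\lesssim a^{1/3}h^2$.

Also $(-1)^k\cos\varphi=\cos h+O(\gamma h^2)$, and $|\cos h|\le1-h^2/8$ for $|h|\le2$. For large $S$ this gives $|2f_k-\cos\varphi|\le1-h^2/10$. Hence $|f_k|\le1$, and (4.3) follows.

*Step 6: the leading coefficients.* With $z=e^{\mathrm i\theta}$, expand (4.6) at $z=0$, using
$$\omega=-\frac{z^{-N}}{2\mathrm i}\Big(\sum_{l=0}^3\omega_lz^l+O(z^4)\Big),\qquad \cot\frac{\theta-\alpha_j}2=-\mathrm i\Big(1+2\sum_{l\ge1}e^{-\mathrm il\alpha_j}z^l\Big).$$
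For $0\le l\le3$, the coefficient of $\cos((N-l)\theta)$ in $f_k$ has absolute value at most $(2l+1)\sum_jw_jv_j$. By (4.4),
$$\sum_jw_jv_j\asymp w_k\sum_j\psi_j\lesssim Sw_k.$$
Fixing $S$ proves part 3. $\square$

## 5 The edge and vertex instances

We next move the peak polynomials onto an edge of the cube and show that no output is close to all of them. From now on $\gamma,\eta_0,C_0$ are fixed. Assume that $d\ge1/\varepsilon$ and that $\varepsilon$ and $\eta>0$ are below suitable absolute constants. Set
$$m=\lfloor\varepsilon d\rfloor,\qquad N=\lfloor d/m\rfloor+2.$$
Then $N\asymp1/\varepsilon$ and $m(N-2)\le d<m(N-1)$.

Fix a $\gamma$-carrier of order $N$, a set $J$ of indices with $0\le\alpha_k\le\pi/2$, and noise levels satisfying
$$1+4C_0w_k\le\sigma_k\le2\qquad\text{for all }k.\tag{5.1}$$
Write $w(I)=\sum_{k\in I}w_k$ and $W=\sum_kw_k$.

Let $F_m(\theta)=\big(\sin(m\theta/2)/(m\sin(\theta/2))\big)^2$ be the normalized Fejér kernel, a cosine polynomial of degree $m-1$. Let $T_m$ be the Chebyshev polynomial. For $k\in J$, put $\xi_k=\cos(\alpha_k/m)$, and define
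$$\Psi=\prod_{l=2}^nF_{d+1}(\theta_l),\qquad \Phi_k(x)=\left(\frac{T_m(x)-T_m(\xi_k)}{(x-\xi_k)T_m'(\xi_k)}\right)^2.$$
The label function, the *ordinary candidates* and, for $k\in J$, the *tall candidates* are
$$y=\Psi\cos\varphi(m\theta_1),\qquad p_k=2\Psi\widetilde f_k(m\theta_1),\qquad p_k^+=(1+\eta\Phi_k(x_1))\,p_k.$$
All candidates lie in $\mathcal P_{d,n}$, since $m(N-4)+2m-2\le d$.

**Lemma 5.1 (Common labels).** *Every candidate has norm at most $3$, and $|p_k-y|\le\sigma_k$ on the cube. For $k\in J$, we have $|p_k^+-y|\le\sigma_k$ outside*
$$\mathcal H_k=\big\{|\theta_1-\alpha_k/m|\le C\sqrt\eta/d,\quad \theta_l\le C\sqrt\eta/d\ \ (2\le l\le n)\big\},$$
*where $C$ is absolute. The uniform probability of $\mathcal H_k$ is*
$$\lesssim_n d^{-2n}\eta^{\,n-1/2}\big(|k|+\sqrt\eta\big).\tag{5.2}$$

*Proof.* Proposition 4.1 gives $\|f_k\|_\infty\le1$ and the bound on $p_k-y$. Markov's inequality gives $|T_m'|\le m^2$ on $[-1,1]$. On the other hand,
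$$T_m'(\xi_k)=\frac{m\sin\alpha_k}{\sin(\alpha_k/m)}\ge\frac{2m^2}\pi,$$
with the limiting value $m^2$ at $k=0$. Hence $0\le\Phi_k\le3$ and $\Phi_k(\xi_k)=1$. Since $C_0w_k\le1/4$, the norm bound holds for $\eta\le1/15$.

Replacing $\widetilde f_k$ by $f_k$ changes $p_k^+$ by at most $4C_0w_k$. It therefore suffices to show that, outside $\mathcal H_k$,
$$\Psi\cdot\big|2(1+\eta\Phi_k(x_1))f_k(m\theta_1)-\cos\varphi(m\theta_1)\big|\le1.$$
Apply (4.3) pointwise, with $\eta\Phi_k(x_1)$ in place of $\eta$.

If $\theta_1\ge\pi/m$, then $\xi_k-x_1\gtrsim m^{-2}$, and so
$$\Phi_k(x_1)\lesssim(\cos m\theta_1-\cos\alpha_k)^2\le\operatorname{dist}(m\theta_1,\pm\alpha_k)^2.$$
For small $\eta$, the right side of (4.3) then equals one.

If $\theta_1<\pi/m$, the right side of (4.3) is at most $1+6\eta$. It exceeds one only when $|\theta_1-\alpha_k/m|\le8\sqrt\eta/(mN)$. The factor $\Psi$ absorbs this excess as soon as some $\theta_l$ with $l\ge2$ exceeds $C\sqrt\eta/d$, because $1-F_{d+1}(\theta)\gtrsim\min\{1,d^2\theta^2\}$ on $[0,\pi]$.

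Finally, each angular coordinate has density $\frac12\sin\theta\le\theta$, and $\alpha_k/m\lesssim|k|/d$. Integration gives (5.2). $\square$

**Lemma 5.2 (Weighted failure).** *Let $I\subseteq J$. Put $p_k^I=p_k^+$ for $k\in I$ and $p_k^I=p_k$ otherwise. For any $q\in\mathcal P_{d,n}$, the set $\mathcal B=\{k:\|q-p_k^I\|_\infty>(2+\varepsilon)\sigma_k\}$ satisfies*
$$11\,w(\mathcal B)\ge\frac\eta2w(I)-\varepsilon W-3\sum_kw_k(\sigma_k-1).\tag{5.3}$$

*Proof.* For $q\in\mathcal P_{d,n}$, define
$$q^\flat(\alpha)=\sum_{l=0}^{m-1}F_m\Big(\frac{\alpha+2\pi l}m\Big)\,q\Big(\cos\frac{\alpha+2\pi l}m,1,\dots,1\Big),\qquad \Lambda_k(q)=(-1)^kq^\flat(\alpha_k).$$
The Fejér weights are nonnegative and sum to one, so $|\Lambda_k(q)|\le\|q\|_\infty$. The product $F_m(\theta)q(\cos\theta,1,\dots,1)$ has degree less than $mN$, and the sum over $l$ keeps only the frequencies divisible by $m$. Thus $q^\flat$ has degree less than $N$. By (4.2),
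$$\sum_kw_k\Lambda_k(q)=0.$$

We have $\Lambda_k(p_k)=2(-1)^k\widetilde f_k(\alpha_k)\ge2-(\sigma_k-1)/2\ge1$. For $k\in J$, the term $l=0$ has weight $F_m(\alpha_k/m)\ge1/2$. Since $\Phi_k\ge0$ and $\Phi_k(\xi_k)=1$, it follows that $\Lambda_k(p_k^+)\ge\Lambda_k(p_k)+\eta/2$.

If $\mathcal B$ contains every index, (5.3) is immediate. Otherwise $q$ is within $5$ of one candidate, and hence within $11$ of all of them. Then
$$2W-\frac12\sum_kw_k(\sigma_k-1)+\frac\eta2w(I)\le\sum_kw_k\Lambda_k(p_k^I-q)\le(2+\varepsilon)\sum_kw_k\sigma_k+11\,w(\mathcal B).$$
Rearranging proves (5.3). $\square$

We call the construction a *hard instance* if
$$\eta\,w(J)\ge180\,\varepsilon W+12\sum_kw_k(\sigma_k-1).\tag{5.4}$$
When $\sigma$ is known, the $\sigma_k$ must coincide, so the last sum is at least of order $W\max_kw_k$. When $\sigma$ is unknown, it can be of order $\sum_kw_k^2$. The second instance below exploits this difference.

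**Proposition 5.3 (Two hard instances).** *There is an absolute $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$ and $d\ge1/\varepsilon$, the following exist.*

1. *(Edge.) A hard instance with $\eta\asymp\varepsilon$ and all $\sigma_k$ equal, in which every $\mathcal H_k$, $k\in J$, has uniform probability $O_n(d^{-2n}\varepsilon^{n-3/2})$.*
2. *(Vertex.) A hard instance with $J=\{0\}$ and $\sigma_k=1+O(\sqrt\varepsilon)$, in which $\mathcal H_0$ has uniform probability $O_n(d^{-2n}\varepsilon^{n/2})$.*

*Proof.* For part 1, take $\omega=\sin N\theta$, $J=\{0,\dots,\lfloor N/2\rfloor\}$ and $\sigma_k=1+4C_0/N$. Then $w_k=1/N$, $W=2$ and $w(J)\ge1/2$. So (5.4) holds when $\eta$ is a large constant multiple of $\varepsilon$. The probability bound is (5.2) with $|k|\lesssim1/\varepsilon$.

For part 2, we need a carrier of small amplitude at $\theta=0$. Let $L=\lfloor c\gamma N\rfloor$, with $c$ a small absolute constant, and let $L_0=\lceil L^{1/4}\rceil$. Define
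$$E(z)=1-\sum_{l=L_0+1}^Lc_lz^l,\qquad c_l=\Big(\frac{L_0}{l-1}\Big)^{2/3}-\Big(\frac{L_0}l\Big)^{2/3}\asymp L_0^{2/3}l^{-5/3}.$$
Then $E(1)=(L_0/L)^{2/3}$ and $E(z)=E(1)+\sum_lc_l(1-z^l)$. In particular $\operatorname{Re}E\ge E(1)>0$ on the unit circle. Put
$$A(\theta)=|E(e^{\mathrm i\theta})|,\qquad \varphi(\theta)=N\theta-\arg E(e^{\mathrm i\theta}).$$
Then $A\sin\varphi=\sin N\theta-\sum_lc_l\sin((N-l)\theta)$, and $0<c_l\le1$.

We claim that
$$A(\theta)\asymp\min\big\{1,\ \big(L_0(|\theta|+1/L)\big)^{2/3}\big\}\qquad(|\theta|\le\pi).\tag{5.5}$$
The upper bound follows from $|1-e^{\mathrm il\theta}|\le\min\{2,l|\theta|\}$. For $|\theta|\le20/L$, the lower bound follows from $A\ge E(1)$. For larger $|\theta|$, let $u=\max\{L_0,\lceil2\pi/|\theta|\rceil\}$, which is at most $L/2$ when $\varepsilon$ is small. Summing a geometric series gives
$$\sum_{u<l\le2u}(1-\cos l\theta)\ge u-\pi/|\theta|\ge u/2.$$
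Hence $\operatorname{Re}E(e^{\mathrm i\theta})\gtrsim(L_0/u)^{2/3}$, which proves (5.5).

On the circle, $|E'|\le\sum_llc_l\lesssim LE(1)\le L|E|$. Therefore $|\varphi'-N|\lesssim L$ and $|(\log A)'|\lesssim L$. Use the latter bound when $L|\theta-\theta'|\le1$, and (5.5) otherwise. This gives
$$A(\theta)\le A(\theta')\,(1+O(L|\theta-\theta'|))^{2/3}.$$
None of these implied constants depends on $c$, so (4.1) holds once $c$ is small enough.

Now $L\asymp N$, and (5.5) yields
$$w_k\asymp N^{-1}+N^{-1/2}(1+|k|)^{-2/3}.$$
Consequently
$$W\asymp1,\qquad w_0\asymp\max_kw_k\asymp\sqrt\varepsilon,\qquad \sum_kw_k^2\asymp\varepsilon.$$
Take $\sigma_k=1+4C_0w_k$. The right side of (5.4) is $O(\varepsilon)$, so (5.4) holds when $\eta$ is a large constant multiple of $\sqrt\varepsilon$. By (5.2), $\mathcal H_0$ has probability $O_n(d^{-2n}\eta^n)$. $\square$

## 6 Probability and sample complexity

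It remains to turn the deterministic statements into sample bounds. We begin with the upper bound.

**Lemma 6.1 (A good sample).** *For a sufficiently large $C_{n,\rho}$, a uniform sample of size $M\ge C_{n,\rho}\lambda d^{2n}\log(1/(\varepsilon\delta))$ is good with probability at least $1-\delta$.*

*Proof.* Choose $t>1$ with $c_\rho:=1-\rho t-(1-\rho)/t>0$. In a cell of probability $\mu$, let $U$ be the number of outliers minus the number of inliers. Then
$$\mathbb P(U\ge0)\le\mathbb E\,t^U\le e^{-c_\rho M\mu}.\tag{6.1}$$

Consider a cell in $B$. Its $l$th side has probability $\gtrsim r_B^2/d^2$ if $\bar k_l=1$, and $\gtrsim r_B\bar k_l/d^2$ otherwise. By (2.1),
$$\mu\gtrsim_nd^{-2n}r_B^{2n-j_B}\Pi_B\ge\frac{\max\{1,(\varepsilon')^n\Pi_B\}}{\lambda d^{2n}}.$$
So (6.1) is at most $(\varepsilon\delta)^{C'}\exp(-(\varepsilon')^n\Pi_B)$, where $C'$ can be made arbitrarily large by the choice of $C_{n,\rho}$.

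Each block has $O_n(\varepsilon^{-n/2})$ cells. Since $\Pi_B\ge\frac1n\sum_l\bar k_l$, we have $\sum_B\exp(-(\varepsilon')^n\Pi_B)=O_n(\varepsilon^{-n^2})$. A union bound completes the proof. $\square$

In the lower bound, each tall candidate needs only its own region $\mathcal H_k$ to be free of inliers. The regions need not be free of inliers simultaneously.

**Lemma 6.2 (Hiding the tall peaks).** *Fix a hard instance and an i.i.d. design under which each $\mathcal H_k$, $k\in J$, has probability at most $\mu_*$. Suppose an estimator satisfies (1.1) with $M$ samples and $\delta\le\varepsilon$. Assume that it is scale-independent or that all the $\sigma_k$ are equal. Then $2M\mu_*\ge1$. If $\rho>0$, then also*
$$2M\mu_*\ge\frac{\log(2\varepsilon/\delta)}{\log(1/\rho)}.$$

*Proof.* Let $q$ be the output on the data $(X_i,y(X_i))_{i\le M}$, with the common noise level supplied if the estimator uses it. Thus $q$ depends only on the locations and the estimator's randomness.

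Put $n_*=\lfloor2M\mu_*\rfloor$. Let $I$ be the set of $k\in J$ for which $\mathcal H_k$ contains at most $n_*$ locations. Markov's inequality gives $\mathbb E\,w(I)\ge w(J)/2$. With $\mathcal B$ as in Lemma 5.2, inequalities (5.3) and (5.4) give
$$\mathbb E\,w(\mathcal B)\ge4\varepsilon W.\tag{6.2}$$

For the pair $(p_k,\sigma_k)$, the labels $y(X_i)$ are always admissible. Hence (1.1) gives $\mathbb P(k\in\mathcal B\setminus I)\le\delta$.

For the pair $(p_k^+,\sigma_k)$, let every outlier probability equal $\rho$. The adversary uses the labels $y(X_i)$ when all samples in $\mathcal H_k$ are outliers, and exact labels otherwise. This is admissible by Lemma 5.1. Given locations with $k\in I$, the first case has probability at least $\rho^{n_*}$, where $0^0=1$. Hence $\rho^{n_*}\mathbb P(k\in\mathcal B\cap I)\le\delta$.

Summing with weights $w_k$ gives $\rho^{n_*}\mathbb E\,w(\mathcal B)\le2\delta W$. By (6.2), $\rho^{n_*}\le\delta/(2\varepsilon)<1$, which implies both claims. $\square$

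The last ingredient is the dilated Chebyshev example of [9, Lemma 5.1], in tensor form and with $\delta$ kept explicit. See also [3].

**Lemma 6.3 (An empty corner).** *For $d\ge1$, $0\le\rho<1/2$ and $0<\varepsilon,\delta\le1/2$, we have $M_1=\Omega_n(d^{2n}\log(1/\delta))$.*

*Proof.* Let $g(x)=T_d((1+3d^{-2})(x+1)-1)$. By convexity of $T_d$ on $[1,\infty)$, we have $\|g\|_\infty=g(1)\ge7$. Put $f=g(1)^{1-n}\prod_lg(x_l)$. Then $\|f\|_\infty\ge7$, and $|f|\le1$ outside a corner box of probability $\mu=(3/(d^2+3))^n\le3/4$.

If this box is empty, zero labels are admissible at $\sigma=1$ for each of $0$, $f$ and $-f$. No output is within $5/2$ of two of them. Hence $2(1-\mu)^M\le3\delta$, which gives the bound. $\square$

*Proof of Theorem 1.1.* Part 1 follows from Proposition 3.2 and Lemma 6.1, with $c_n=1/(4\Gamma)$.

For part 2, note that $M_2\ge M_1$. Lemma 6.3 settles the range $\varepsilon>\varepsilon_0$ and supplies the exponent $0$. For $\varepsilon\le\varepsilon_0$, apply Lemma 6.2 to the instances of Proposition 5.3. The edge instance gives the exponent $n-3/2$ for both $M_1$ and $M_2$. The vertex instance gives $n/2$ for $M_2$.

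If $\delta\le\varepsilon^2$, then $\log(2\varepsilon/\delta)$ and $\log(1/(\varepsilon\delta))$ both have order $\log(1/\delta)$. This proves (1.2). $\square$

*Proof of Corollary 1.2.* For the upper bounds, apply part 1 with $\varepsilon=c_1/d$. An estimator with factor $2$ also has factor $2+1/d$, so (1.2) with $\varepsilon=1/d$ gives the lower bounds. $\square$

## 7 Significance, related work, and limitations

Arora, Bhattacharyya, Boban, Guruswami and Kelman [3, Remark 1.6 of the arXiv version] asked for a scale-independent algorithm with the optimal number of samples. The paper [1] answers this for the degree exponent at fixed accuracy. Theorem 1.1 shows how far its uniform sample bound can be improved in the range of (1.2). The term $\log d$ can be removed, and the accuracy exponent can be lowered from $2n$ to $\max\{n/2,n-3/2\}$, but no further. For $n\le2$, any smaller exponent requires information about $\sigma$.

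Part of the improvement has a classical source. Angular meshes of spacing $\sqrt\varepsilon/d$ determine polynomial norms within a factor $1+O_n(\varepsilon)$; see Ehlich and Zeller [5] and Piazzon and Vianello [10]. Lemma 3.1 is a local version of this fact. Such a mesh alone leads to the accuracy exponent $n$. Both of our exponents are smaller, because Proposition 3.2 tolerates blocks on which the mesh is much coarser.

Chebyshev centers are standard in optimal recovery; see Ettehad and Foucart [6]. The known-scale case of Proposition 3.2 localizes the usual argument for Bohnenblust's bound on Jung's constant [4]. Filmus, Moran and Nesterova [7] study the excess over the Jung limit for adaptive linear queries in Euclidean space, with a given noise level. They too gain by controlling the radius directly rather than through the diameter.

The use of several polynomials that fit one label function comes from Kane, Karmalkar and Price [9], who rule out the factor $1.09$ for quadratics in this way. Amir [2] studies subspaces of finite codimension in spaces of continuous functions, where the Jung constant can equal two. Our bounds require the radius to exceed $(2+\varepsilon)\sigma$ under a degree constraint, with the excess confined to small regions. The carriers are of Bernstein–Szegő type [11, §2.6], and (4.6) is a barycentric interpolation formula of the kind in [8]. We do not know of earlier versions of Proposition 4.1, of the vertex instance, or of the separation between $M_1$ and $M_2$.

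The results have three limitations. The lower bounds use the requirement $\widehat p\in\mathcal P_{d,n}$, which is also imposed in [1, 3, 9]. The set $\mathcal K$ need not be convex, and we do not show that the optimal rates are attainable within the LP budget of [1]. Finally, (1.2) is proved only in its stated range. For $\rho=0$ or $\varepsilon^2<\delta\le\varepsilon$, our bounds may differ by a logarithmic factor. We make no sharpness claim for $\delta>\varepsilon$ or $d<1/\varepsilon$ beyond Corollary 1.2.

## References

[1] *Scale-Independent Robust Multivariate Polynomial Regression.* AI-generated manuscript from the research pipeline of C. Liu and H. Li.

[2] D. Amir. On Jung's constant and related constants in normed linear spaces. *Pacific Journal of Mathematics*, 118(1):1–15, 1985.

[3] V. Arora, A. Bhattacharyya, M. Boban, V. Guruswami, and E. Kelman. Outlier robust multivariate polynomial regression. In *ESA 2024*, LIPIcs 308, pages 12:1–12:17. arXiv:2403.09465.

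[4] F. Bohnenblust. Convex regions and projections in Minkowski spaces. *Annals of Mathematics*, 39:301–308, 1938.

[5] H. Ehlich and K. Zeller. Schwankung von Polynomen zwischen Gitterpunkten. *Mathematische Zeitschrift*, 86:41–44, 1964.

[6] M. Ettehad and S. Foucart. Instances of computational optimal recovery: dealing with observation errors. arXiv:2004.00192, 2020.

[7] Y. Filmus, S. Moran, and E. Nesterova. Optimal reconstruction from linear queries. arXiv:2605.19625, 2026.

[8] P. Henrici. Barycentric formulas for interpolating trigonometric polynomials and their conjugates. *Numerische Mathematik*, 33:225–234, 1979.

[9] D. Kane, S. Karmalkar, and E. Price. Robust polynomial regression up to the information theoretic limit. In *FOCS 2017*, pages 391–402. arXiv:1708.03257.

[10] F. Piazzon and M. Vianello. A note on total degree polynomial optimization by Chebyshev grids. *Optimization Letters*, 12:63–71, 2018.

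[11] G. Szegő. *Orthogonal Polynomials.* American Mathematical Society, 4th edition, 1975.

## A Extensions

The following two consequences of the proofs are not used above.

### A.1 Approximate knowledge of the noise level

Suppose the estimator is given a number between $\sigma$ and $(1+\varepsilon/6)\sigma$. Running the known-scale estimator with this number and accuracy $\varepsilon/2$ gives error at most $(2+\varepsilon)\sigma$. So the exponent $\kappa_1$ is still attainable.

On the other hand, all noise levels in the vertex instance lie in $[1,1+C\sqrt\varepsilon]$ for an absolute constant $C$. Lemma 6.2 applies unchanged if the estimator is told this interval. The lower bounds with exponent $\kappa_2$ in Theorem 1.1 therefore persist when $\sigma$ is known only within a factor $1+C\sqrt\varepsilon$.

### A.2 Product-Chebyshev locations

Let the angular coordinates be uniform on $[0,\pi]^n$. Assume $0<\rho<1/2$, $0<\varepsilon\le1/2$, $d\ge1/\varepsilon$ and $0<\delta\le\min\{\varepsilon^2,1/d\}$. Then the optimal sample size, with or without $\sigma$, is
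$$\Theta_{n,\rho}\big((d/\sqrt\varepsilon)^n\log(1/\delta)\big).$$

For the upper bound, take $r_B^2=\varepsilon'$ in every block. Then $\Sigma_s=0$, so Proposition 3.2 applies. There are $O_n((d/\sqrt\varepsilon)^n)$ cells, each of probability $\Omega_n((\sqrt\varepsilon/d)^n)$. A union bound with (6.1) gives the stated sample size.

For the lower bound with $\varepsilon\le\varepsilon_0$, the regions $\mathcal H_k$ of the edge instance have probability $O_n((\sqrt\varepsilon/d)^n)$, and Lemma 6.2 applies. For $\varepsilon>\varepsilon_0$, repeat the proof of Lemma 6.3. Its corner box now has probability at most $\min\{2/3,O_n(d^{-n})\}$.
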